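# Realized-Noise Correction: Tight Bounds for Per-Step Private Estimation of Block-Wise Second Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

DP-FedAdamW estimates the second moment of a parameter block by squaring the noisy gradient and subtracting the expected energy of the noise. Measure gradients in units of the noise standard deviation. For a block of size $m$ and gradient norm $\rho$, the resulting estimate of the squared norm has variance $4\rho^2+2m$. We determine how far this can be improved.

We first subtract a perturbed copy of the *realized* noise energy. The estimate stays unbiased, the noisy gradient is unchanged, and the variance becomes $4\rho^2+2\nu^2$ for any chosen $\nu>0$. The total cost, for all blocks together, is a factor $1+2/\nu$ in the Gaussian differential privacy parameter.

We then prove a lower bound. Let each step exceed the Gaussian Rényi privacy curve by a factor $1+\kappa\le2$ at orders up to $\omega$, under addition or removal of one record. Assume $\rho\ge1$ and $\omega\ge\sigma\ge1$, where $\sigma$ is the noise multiplier. Consider all mechanisms that keep no secret state between steps and output an unbiased gradient with at most the Gaussian variance. Their minimax squared error for the squared block norm, averaged over $n$ steps, is

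$$
\Theta\Big(\min\Big\{\rho^4,\ \frac{\rho^2+m_*}{n}\Big\}\Big),\qquad m_*=\min\Big\{m,\ \frac{\rho^2}{\kappa},\ \frac{\omega^2}{\sigma^2\kappa},\ \frac1{\kappa^2}\Big\}.
$$

The first two terms of $m_*$ correspond to known estimators. The new correction attains the last two.

## 1. Introduction

Adaptive optimizers choose their step sizes from squared gradients. Under Differential Privacy (DP), these squares are often dominated by the injected noise. For Differentially Private Federated Learning (DPFL), Liu et al. [1] address this with DP-FedAdamW. Their optimizer subtracts the known noise variance from the second moment and shares one mean per parameter block across clients.

Subtraction removes the bias, but the noise energy still fluctuates around its mean. In a large block, this fluctuation can exceed the whole signal. The established alternative is to privatize the second moment separately [4, 5], which needs its own share of the privacy budget.

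**Challenges.** Three obstacles stand between these estimators and an optimal one. **(i) Dependence on block size.** The variance of the corrected squared norm grows linearly with the number of coordinates. **(ii) Cost of a second query.** A separate release with a small budget has a large variance. **(iii) Arbitrary mechanisms.** A lower bound must allow a client to inspect individual gradients and to use non-Gaussian noise. This leads to our question: **How accurately can block second moments be released if the gradient must remain as accurate, and almost as private, as before?**

Our construction uses information that the client already has, namely the noise it drew. Realized-Noise Correction (RNC) subtracts the energy of that noise after adding one Laplace variable per block. Our lower bound uses the requirement that the gradient be accurate. Such a gradient consumes nearly the whole privacy budget, and only the remainder can carry extra information about the norm.

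**Our contributions** are as follows.

- **A dimension-free unbiased correction.** RNC replaces the variance term $2m$ by $2\nu^2$ and multiplies the per-step Gaussian DP parameter by at most $1+2/\nu$. It needs no additional communication (Theorem 2).
- **The minimax rate.** Under the conditions in the abstract, the best of four estimators is optimal up to an absolute constant: a constant guess, the correction of [1], budget splitting, and RNC. For large blocks and large gradient norms, RNC improves on both known corrections by a factor of order $1/\kappa$ (Theorem 1).
- **Lipschitz statistics.** In the same model, any 1-Lipschitz statistic of a block can be released with squared error $O(\min\{\omega/(\sigma\sqrt\kappa),\,1/\kappa\})$, whereas composition gives $1/\kappa$. For the norm of a large block this is optimal (Theorem 3).

## 2. Related work

**Table 1.** One-step estimation of a squared block norm. Here $V=\min\{\omega^2/(\sigma^2\kappa),\kappa^{-2}\}$.

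| Method | Worst-case variance | Rényi overhead | Needs a norm bound $\rho$ |
|---|---|---|---|
| Bias correction [1, 2] | $4\rho^2+2m$ | $0$ | No |
| Budget splitting [4, 5], applied to blocks | $4\rho^2/\kappa$ | $\kappa$ | Yes |
| RNC | $\le4\rho^2+50V$ | $\kappa$ | No |

**Second moments in private optimization.** Tang et al. [2] introduced subtraction of the noise variance in Adam. DP-FedAdamW combines it with block means, which are also used in Adam-mini [3]. Kalinin et al. [4] privatize both moments jointly and identify a regime in which the second moment costs nothing. As Ganesh et al. [5] explain, that saving relies on replacement adjacency. Ganesh et al. also find that unbiased second moments need not improve training. We study the estimation problem itself.

**Inexpensive side information.** Lebeda [6] and Fitzsimons et al. [7] obtain extra statistics from slack in a sensitivity set. Ding et al. [8] show that selection mechanisms can reveal internal noisy gaps for free. In our setting the sensitivity set is a full Euclidean ball. The saving comes from correlating the side message with the Gaussian noise in a data-dependent direction.

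**Quadratic functionals.** Estimating a squared norm from a Gaussian observation is a classical problem [9, 10], with rate $\min\{\rho^4,\rho^2+m\}$. Those lower bounds concern post-processing of a fixed observation. Butucea et al. [11] show that interaction helps to estimate quadratic functionals of a density under local DP. Their mechanisms are not required to deliver an accurate first moment as well.

**Our contributions.** To our knowledge, RNC and the trade-off in Theorem 1 are new. Several tools are borrowed. Lemma 1 is the group privacy property of concentrated DP [13, 14], and mutual information was used for lower bounds in [13]. The differential inequality in Theorem 2 is familiar from randomized smoothing [16]. Lemma 3 is a variant of Le Cam's method, and Lemma 4 is Lasry–Lions regularization [17].

## 3. DPFL framework

In a local step, a client clips each per-sample gradient to norm $C$, sums the results, and divides by the public nominal batch size $sR$. It then adds Gaussian noise with standard deviation $\tau=\sigma C/(sR)$. This is the noise level used in the bias correction of [1].

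We divide all gradients by $\tau$. A **record** is then a vector in $\mathbb R^d$ of norm at most $1/\sigma$. A **batch** $D$ is a finite multiset of records, and $g(D)$ is their sum. As in [1], two batches are **neighbors** if they differ by adding or removing one record. The usual release is

$$Y=g+Z,\qquad Z\sim\mathcal N(0,I_d).$$

The coordinates are partitioned into $B$ blocks, and $g_b\in\mathbb R^{m_b}$ is block $b$ of $g$. In the original units, the block mean of the squared clipped gradient is $\tau^2\|g_b\|^2/m_b$. We therefore study $\|g_b\|^2$, and write $m=m_b$ when the block is fixed.

We write $D_\zeta(P\|Q)=\frac1{\zeta-1}\log\int p^\zeta q^{1-\zeta}$ for the Rényi divergence, with $D_1=\mathrm{KL}$. On neighbors, the usual release satisfies $D_\zeta\le\zeta/(2\sigma^2)$ [12].

## 4. Motivation and challenges

**Challenge 1: The noise energy fluctuates.** Summed over a block, the estimator of [1] is

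$$W_b^{\rm BC}=\|Y_b\|^2-m=\|g_b\|^2+2\langle g_b,Z_b\rangle+(\|Z_b\|^2-m).\tag{1}$$

The two random terms are uncorrelated, so the variance is $4\|g_b\|^2+2m$.

**Challenge 2: A separate query is sensitive.** The function $\min\{\|g_b\|,\rho\}^2$ is $2\rho$-Lipschitz. Thus the additional release

$$W_b^{\rm split}=\min\{\|g_b\|,\rho\}^2+\mathcal N(0,4\rho^2/\kappa)\tag{2}$$

adds at most $\kappa\zeta\|g_b-g_b'\|^2/2$ to the divergence between inputs $g$ and $g'$. Its variance is $1/\kappa$ times the worst-case variance of the linear term in (1).

**Challenge 3: Privacy alone does not explain the difficulty.** A mechanism could discard the gradient and spend its whole budget on the norm. A useful lower bound must combine privacy with the accuracy of the gradient.

## 5. Methodology

### 5.1 Realized-noise correction

Let $\xi_1,\dots,\xi_B$ be independent of each other and of $Z$, with density $\frac12e^{-|x|}$. RNC releases $Y$ together with

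$$W_b=\|Y_b\|^2-\|Z_b\|^2+\nu\xi_b=\|g_b\|^2+2\langle g_b,Z_b\rangle+\nu\xi_b.\tag{3}$$

Therefore

$$\mathbb EW_b=\|g_b\|^2,\qquad\operatorname{Var}W_b=4\|g_b\|^2+2\nu^2.\tag{4}$$

> **Algorithm 1: One local second-moment update with RNC, in the original units**
>
> 1. Compute the clipped batch gradient $\bar g$.
> 2. Draw $Z\sim\mathcal N(0,I_d)$ and set $\tilde g\leftarrow\bar g+\tau Z$.
> 3. For each block, draw $\xi_b$ and set $e_b\leftarrow\tau^2(\|Z_b\|^2-\nu\xi_b)/m_b$.
> 4. Set $v_b\leftarrow\beta_2v_b+(1-\beta_2)(\tilde g_b\odot\tilde g_b-e_b\mathbf 1)$.
> 5. Discard $Z$ and $\xi$. Continue as in DP-FedAdamW, omitting its later subtraction of $\tau^2$ and taking a positive part before the square root.

Algorithm 1 is a post-processing of $(Y,W)$, since $e_b=\tau^2(\|Y_b\|^2-W_b)/m_b$.

Equation (4) holds conditionally on all earlier steps and the current batch. The errors are thus martingale differences, even when gradients are chosen adaptively. For any fixed weights $a_i$, including moving averages over steps and clients,

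$$\mathbb E\Big(\sum_ia_i\big(W_{i,b}-\|g_{i,b}\|^2\big)\Big)^2=\sum_ia_i^2\big(4\,\mathbb E\|g_{i,b}\|^2+2\nu^2\big).\tag{5}$$

### 5.2 Tangent release for smooth statistics

Equation (3) evaluates the tangent plane of the squared norm at the noisy gradient. For general twice continuously differentiable statistics $F_b$, define the **tangent release**

$$Y=g+Z,\qquad W_b=F_b(g_b)+\langle\nabla F_b(g_b),Z_b\rangle+\nu\xi_b.\tag{6}$$

It is unbiased for $F_b(g_b)$, with variance $\|\nabla F_b(g_b)\|^2+2\nu^2$.

To see why it is inexpensive, fix $Y$ and move $g$ in a direction $\delta$. The first-order terms in (6) cancel, leaving the derivative $\langle\nabla^2F_b\,\delta_b,Z_b\rangle$. This is a one-dimensional projection of the noise. Its size is controlled by the curvature of $F_b$, regardless of the slope or the dimension.

## 6. Theoretical analysis

### 6.1 Error analysis

A **protocol** has $n$ steps, each representing one local step of one client. At step $i$, it selects a mechanism using the earlier outputs $O_1,\dots,O_{i-1}$. It applies this mechanism, with fresh randomness, to a batch $D_i$ and obtains $O_i$. The mechanism may inspect every record of $D_i$, and its output may lie in any standard Borel space.

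A protocol is **admissible** if every mechanism $\mathcal M$ that it can select satisfies the following assumptions.

**Assumption 1 (Privacy overhead).** For all neighbors $D,D'$ and all finite orders $1\le\zeta\le\omega$,

$$D_\zeta(\mathcal M(D)\|\mathcal M(D'))\le(1+\kappa)\frac{\zeta}{2\sigma^2}.$$

**Assumption 2 (Gradient accuracy).** The output contains a vector $Y$ such that, for every batch and block,

$$\mathbb EY_b=g_b(D),\qquad\mathbb E\|Y_b-g_b(D)\|^2\le m_b.$$

Assumption 1 is truncated concentrated DP [14]. It describes a step before amplification by subsampling, and $\omega=\infty$ is allowed. Assumption 2 does not require additive or Gaussian noise.

Fix a block of size $m$. Its minimax risk is

$$\mathcal R=\inf\ \sup_{D_1,\dots,D_n:\ \|g_b(D_i)\|\le\rho}\mathbb E\Big(\hat q-\frac1n\sum_{i=1}^n\|g_b(D_i)\|^2\Big)^2.$$

The infimum is over admissible protocols and all estimators $\hat q$ computed from their outputs, including biased ones. Put

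$$L=\frac\omega\sigma,\qquad V=\min\Big\{\frac{L^2}\kappa,\frac1{\kappa^2}\Big\},\qquad m_*=\min\Big\{m,\frac{\rho^2}\kappa,V\Big\}.$$

**Theorem 1 (Minimax rate).** *Let $\omega\ge\sigma\ge1$, $0<\kappa\le1$ and $\rho\ge1$. For all $m,n\ge1$,*

$$2^{-18}\min\Big\{\rho^4,\frac{\rho^2+m_*}n\Big\}\ \le\ \mathcal R\ \le\ \min\Big\{\frac{\rho^4}4,\frac{4\rho^2+50m_*}n\Big\}.$$

*One protocol attains the upper bound for all blocks simultaneously, with $Y=g+Z$. The lower bound needs only batches of at most $2\sigma\rho^2$ records. If $n\ge m_*$, batches of at most $\lceil\sigma\rho\rceil$ records suffice.*

The proof is in Appendix A.4. We have not optimized the constants. Note that $\lceil\sigma\rho\rceil$ is the smallest batch size at which norm $\rho$ is possible.

The quantity $m_*$ acts as an effective block size. When $\rho^2\ge V$ and $m\ge\rho^2/\kappa$, RNC has variance $O(\rho^2)$, while (1) and (2) both have variance $\Omega(\rho^2/\kappa)$.

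The theorem also gives the price of removing the block size. For $m,n\ge V$, the rate $O(\rho^2/n)$ is achievable exactly when

$$\kappa=\Omega\big(\min\{L^2/\rho^2,\ 1/\rho\}\big).$$

The required overhead therefore vanishes as $\rho$ grows. Estimator (2) needs a constant overhead to reach the same rate.

### 6.2 Privacy analysis

Let $\Phi$ be the standard normal distribution function.

**Definition 1 (Gaussian DP [15]).** Distributions $P,Q$ are *$u$-close* if every measurable test $\psi$ with values in $[0,1]$ satisfies

$$\mathbb E_Q\psi\le\Phi\big(\Phi^{-1}(\mathbb E_P\psi)+u\big),$$

and the same holds with $P$ and $Q$ exchanged. A mechanism is *$u$-GDP* if its output laws on neighbors are $u$-close.

**Theorem 2 (Privacy of the tangent release).** *Suppose each $F_b$ is $C^2$ with $\|\nabla^2F_b\|_{\rm op}\le H$ everywhere. Let $P_g$ be the joint law of (6).*

*(a) For every $\nu>0$, the laws $P_g$ and $P_{g'}$ are $(1+H/\nu)\|g-g'\|$-close.*

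*(b) If $\zeta\ge1$, $\zeta\|g-g'\|\le L<\infty$ and $\nu>HL$, then*

$$D_\zeta(P_g\|P_{g'})\le\frac{\zeta\|g-g'\|^2}2\Big(1+\frac{H^2(1+L^2)}{\nu^2-H^2L^2}\Big).$$

The proof is in Appendix A.3. For RNC we have $H=2$, so Algorithm 1 is $(1+2/\nu)/\sigma$-GDP in its batch. Any composition or subsampling analysis that uses only the per-step GDP guarantee remains valid with $\sigma$ replaced by $\sigma/(1+2/\nu)$.

### 6.3 Lipschitz statistics

A block-wise Adam denominator is a root mean square. This motivates statistics such as $\|g_b\|$, which are Lipschitz but not smooth.

**Theorem 3 (Optimal error for a Lipschitz query).** *Let $\omega\ge\sigma\ge1$ and $0<\kappa\le1$.*

*(a) For any 1-Lipschitz functions $F_b$, some mechanism satisfying Assumptions 1 and 2 outputs $Y=g+Z$ and numbers $W_b$ with*

$$\mathbb E(W_b-F_b(g_b))^2\le16\sqrt V$$

*for every batch and block.*

*(b) If $m\ge V$, then for every mechanism satisfying these assumptions, every estimator of $\|g_b\|$ has worst-case mean squared error at least $2^{-20}\sqrt V$.*

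The proof is in Appendix A.5. Adding an independent Gaussian query gives error $1/\kappa$. For worst-case Lipschitz queries on large blocks, this is optimal when privacy is required at all orders. When $L$ is fixed, the optimal error is only of order $1/\sqrt\kappa$.

## 7. Numerical comparison

Table 2 evaluates the exact variance formulas; we ran no training experiments. We take $\nu=20$, which raises the GDP parameter by 10% and gives $\kappa=0.21$ at all orders. The block sizes are those of a $16\times768$ matrix and a $768\times3072$ matrix. With $\sigma=1$, the last row requires at least 64 records per batch.

**Table 2.** Worst-case one-step variance, in units of $\tau^4$.

| $m$ | $\rho$ | Bias correction | Budget splitting | RNC |
|---|---|---|---|---|
| 12,288 | 4 | 24,640 | **305** | 864 |
| 12,288 | 16 | 25,600 | 4,876 | **1,824** |
| 2,359,296 | 64 | 4,734,976 | 78,019 | **17,184** |

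## 8. Conclusion

The block-size term in the second-moment variance of DP-FedAdamW can be removed by subtracting perturbed realized noise energy. Theorem 1 determines, up to constants, the best accuracy that a given per-step privacy overhead can buy.

The lower bound does not cover replacement adjacency, secret state shared across steps, or privacy imposed only after subsampling. The ranges $\omega<\sigma$, $\sigma<1$ and $\rho<1$ are also outside it. Whether the smaller estimation error improves trained models remains an empirical question.

# Supplementary Material

## A. Theoretical Analysis Details

### A.1 Basic Facts and Notation

Write $\mathsf H^2(P,Q)=\int(\sqrt p-\sqrt q)^2$. The Hellinger distance $\mathsf H$ is a metric, and $\mathsf H^2\le\mathrm{KL}$. We use Pinsker's inequality, the joint convexity and chain rule of KL, and the Donsker–Varadhan formula

$$\mathrm{KL}(P\|Q)=\sup_f\{\mathbb E_Pf-\log\mathbb E_Qe^f\}.\tag{7}$$

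The supremum may be taken over bounded functions or over $P$-integrable functions. We also use two published facts.

- **Fact 1 [13].** If $|\log(dP/dQ)|\le u$ almost everywhere, then $D_\zeta(P\|Q)\le\zeta u^2/2$ for all $\zeta\ge1$.
- **Fact 2 [15].** If $P,Q$ are $u$-close, then $D_\zeta(P\|Q)\le\zeta u^2/2$ for all $\zeta\ge1$.

In the lower bounds, all records are supported on the fixed block. There we omit the subscript $b$ and regard $g$ and $Y$ as vectors in $\mathbb R^m$.

### A.2 Main Lemmas

**Lemma 1 (Group privacy).** *Under Assumption 1, suppose $D$ and $D'$ are joined by $j\le\omega$ neighbor steps. With $t=j/\sigma$,*

$$\mathrm{KL}(\mathcal M(D)\|\mathcal M(D'))\le(1+\kappa)t^2/2.$$

*Proof.* Let $P_0,\dots,P_j$ be the output laws along the chain, and put $c=(1+\kappa)/(2\sigma^2)$. For bounded $f$, define

$$A_0=\mathbb E_{P_0}f,\qquad A_i=\frac ji\log\mathbb E_{P_i}e^{if/j}\quad(1\le i\le j).$$

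Applying (7) to $f/j$ gives $A_0\le jc+A_1$. For $1\le i<j$, Hölder's inequality and $D_{i+1}(P_i\|P_{i+1})\le(i+1)c$ give

$$\mathbb E_{P_i}e^{if/j}\le e^{ic}\big(\mathbb E_{P_{i+1}}e^{(i+1)f/j}\big)^{i/(i+1)}.$$

Hence $A_i\le jc+A_{i+1}$. Summing yields $\mathbb E_{P_0}f-\log\mathbb E_{P_j}e^f\le j^2c$, and (7) completes the proof. ∎

The next lemma is the main step of the lower bound. It raises the squared norm by $t^2$ while changing the output law by much less than group privacy alone would allow.

**Lemma 2 (Random orthogonal increment).** *Let $m\ge2$, let $1\le j\le\omega$ be an integer, and put $t=j/\sigma$. Given a batch $D$ with sum $g$, choose orthonormal vectors $e_1,\dots,e_{m-1}$ orthogonal to $g$. Using independent uniform signs $\epsilon_a$, set*

$$v=\frac t{\sqrt{m-1}}\sum_{a=1}^{m-1}\epsilon_ae_a.$$

*Let $D_v$ be $D$ together with $j$ copies of $v/j$. Then $\|g(D_v)\|^2=\|g\|^2+t^2$. Under Assumptions 1 and 2, the laws $P=\mathcal M(D)$, $P_v=\mathcal M(D_v)$ and $\bar P=\mathbb E_vP_v$ satisfy*

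$$\mathrm{KL}(\bar P\|P)\le\frac{\kappa t^2}2+\frac{t^2(1+t^2)}{2(m-1)}.$$

*Proof.* The added records have norm $1/\sigma$, and the norm identity follows from orthogonality. Let $I=\mathbb E_v\mathrm{KL}(P_v\|\bar P)$ be the mutual information between $v$ and the output. Splitting the log-likelihood ratio and using Lemma 1 gives

$$I+\mathrm{KL}(\bar P\|P)=\mathbb E_v\mathrm{KL}(P_v\|P)\le(1+\kappa)t^2/2.\tag{8}$$

We show that $I$ takes up almost all of this bound. Define

$$f(v,Y)=\langle v,Y-g\rangle-\frac{t^2\|Y-g\|^2}{2(m-1)}.$$

Since $\cosh x\le e^{x^2/2}$, we have $\mathbb E_ve^{f(v,y)}\le1$ for every fixed $y$. Thus $\mathbb Ee^f\le1$ when $v$ and the output are independent.

Under their joint law, Assumption 2 gives $\mathbb E\langle v,Y-g\rangle=t^2$ and $\mathbb E\|Y-g\|^2\le m+t^2$. By (7),

$$I\ge t^2-\frac{t^2(m+t^2)}{2(m-1)}=\frac{t^2}2-\frac{t^2(1+t^2)}{2(m-1)}.$$

Substituting this into (8) proves the claim. ∎

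**Lemma 3 (From two mixtures to $n$ steps).** *Let $\pi_0,\pi_1$ be finitely supported distributions on batches of gradient norm at most $\rho$. Suppose $\|g\|^2$ is constant under each, and the two constants differ by $\Delta$. Suppose also that, for every mechanism satisfying Assumptions 1 and 2, the two mixture output laws have $\mathsf H^2\le h$, where $0<h\le1$. Then*

$$\mathcal R\ge\frac{\Delta^2}{1024}\min\Big\{1,\frac1{nh}\Big\}.$$

*Proof.* Fix an admissible protocol and an estimator. Draw independent bits $X_i$, and then independent batches $D_i\sim\pi_{X_i}$. The target $q=\frac1n\sum_i\|g(D_i)\|^2$ is an affine function of $\frac1n\sum_iX_i$, with slope of magnitude $\Delta$. It suffices to bound the risk averaged over such a prior. Given the history before step $i$, let $p_0,p_1$ be the densities of $O_i$ when $X_i=0,1$.

*Case $h\le1/64$.* Put $\epsilon^2=\min\{1,1/(8nh)\}$. Let $T_+,T_-,T_0$ be the transcript laws when the bits have means $(1+\epsilon)/2$, $(1-\epsilon)/2$ and $1/2$.

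At each step, the conditional KL divergence of $T_\pm$ from $T_0$ is at most the corresponding $\chi^2$ divergence, which is

$$\epsilon^2\int\frac{(p_1-p_0)^2}{2(p_0+p_1)}\le\epsilon^2h.$$

The chain rule gives $\mathrm{KL}(T_\pm\|T_0)\le1/8$. Pinsker's inequality then gives $\mathrm{TV}(T_+,T_-)\le1/2$.

The corresponding means $q_\pm$ of $q$ differ by $\epsilon\Delta$. Every real $x$ satisfies $(x-q_+)^2+(x-q_-)^2\ge\epsilon^2\Delta^2/2$. Therefore

$$\frac12\sum_\pm\mathbb E_\pm(\hat q-q_\pm)^2\ge\frac{\epsilon^2\Delta^2}8.$$

Under either sign, $\operatorname{Var}q=\Delta^2(1-\epsilon^2)/(4n)$. This is zero if $\epsilon=1$. Otherwise it is at most $2h\epsilon^2\Delta^2\le\epsilon^2\Delta^2/32$. The triangle inequality in $L^2$ now gives

$$\frac12\sum_\pm\mathbb E_\pm(\hat q-q)^2\ge\epsilon^2\Delta^2\Big(\frac1{\sqrt8}-\frac1{\sqrt{32}}\Big)^2=\frac{\epsilon^2\Delta^2}{32},$$

which implies the claim.

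*Case $1/64<h\le1$.* Use fair bits. The joint density of bits and outputs is $\prod_i\frac12p_{X_i}(O_i\mid O_{<i})$. Hence the bits remain independent given the full transcript. By Cauchy–Schwarz,

$$\mathbb E\operatorname{Var}(X_i\mid O_1,\dots,O_n)=\mathbb E\int\frac{p_0p_1}{2(p_0+p_1)}\ge\frac14\,\mathbb E\Big(\int\sqrt{p_0p_1}\Big)^2\ge\frac{(1-h/2)^2}4\ge\frac1{16}.$$

The Bayes risk is at least $\Delta^2/(16n)\ge\Delta^2/(1024nh)$. ∎

**Lemma 4 (Smoothing).** *For every 1-Lipschitz $F:\mathbb R^m\to\mathbb R$ and $r>0$, there is a smooth 1-Lipschitz $G$ with $|G-F|\le2r$ and $\|\nabla^2G\|_{\rm op}\le1/r$.*

*Proof.* Define

$$F_1(z)=\inf_y\Big\{F(y)+\frac{\|z-y\|^2}{4r}\Big\},\qquad F_2(x)=\sup_z\Big\{F_1(z)-\frac{\|x-z\|^2}{2r}\Big\}.$$

Both functions are 1-Lipschitz. Also $F-r\le F_1\le F$ and $F_1\le F_2\le F_1+r/2$, so $|F_2-F|\le r$.

The function $F_2(x)+\|x\|^2/(2r)$ is a supremum of affine functions, hence convex. Similarly, $F_1(z)-\|z\|^2/(4r)$ is concave. Thus

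$$F_2(x)-\frac{\|x\|^2}{2r}=\sup_z\Big\{F_1(z)-\frac{\|z\|^2}{4r}-\frac{\|z-2x\|^2}{4r}\Big\}$$

is concave, being a partial supremum of a jointly concave function.

Let $G$ be the convolution of $F_2$ with a smooth probability density supported in the ball of radius $r$. Then $G$ is 1-Lipschitz, $|G-F|\le2r$, and $-I/r\preceq\nabla^2G\preceq I/r$. ∎

### A.3 Proof of Theorem 2

Write $T_{b,g}(y)=F_b(g_b)+\langle\nabla F_b(g_b),y_b-g_b\rangle$. Up to a constant independent of $g$, the density of $P_g$ is

$$\exp\Big(-\frac12\|y-g\|^2-\frac1\nu\sum_b|w_b-T_{b,g}(y)|\Big).\tag{9}$$

**Part (a).** Let $\delta=g'-g$ and $g_s=g+s\delta$ for $s\in[0,1]$. Let $p_s$ be the density of $P_{g_s}$. The first-order terms cancel when we differentiate the tangent plane:

$$\partial_sT_{b,g_s}(y)=\langle\nabla^2F_b(g_{s,b})\delta_b,\ y_b-g_{s,b}\rangle.$$

For fixed $(y,w)$, the function $s\mapsto p_s(y,w)$ is Lipschitz. For almost every $(s,y,w)$, equation (9) gives $\partial_sp_s=p_sS_s$. In terms of the noise variables under $p_s$,

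$$S_s=\sum_b\Big\langle\Big(I+\frac{\operatorname{sign}\xi_b}\nu\nabla^2F_b(g_{s,b})\Big)\delta_b,\ Z_b\Big\rangle.$$

The variables $\xi$ and $Z$ are independent. Conditionally on $\xi$, the score $S_s$ is therefore centered Gaussian, with standard deviation at most $u=(1+H/\nu)\|\delta\|$.

Fix a test $\psi$ and let $f(s)=\int\psi p_s$. Since $\mathbb E_s|S_s|\le u$, Fubini's theorem shows that $f$ is absolutely continuous, with $f'(s)=\mathbb E_s[\psi S_s]$ almost everywhere.

Put $\mathcal I=\Phi'\circ\Phi^{-1}$, extended by zero at $0$ and $1$. This function is concave because $\mathcal I''=-1/\mathcal I$. If $N$ is standard normal and a $[0,1]$-valued variable $\psi$ has mean $p$, then $|\mathbb E[\psi N]|\le\mathcal I(p)$, since tail indicators are extremal. Applying this conditionally on $\xi$ and then using Jensen's inequality gives

$$|f'(s)|\le u\,\mathbb E\,\mathcal I\big(\mathbb E_s[\psi\mid\xi]\big)\le u\,\mathcal I(f(s)).$$

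All densities $p_s$ are positive. Hence either $f\equiv0$, or $f\equiv1$, or $0<f<1$ throughout. The first two cases are immediate. In the third, $|(\Phi^{-1}\circ f)'|\le u$ almost everywhere, and integrating over $[0,1]$ proves (a).

**Part (b).** The blocks are independent, so their divergences add. It suffices to treat one block. Put $\delta=g-g'$ and $t=\|\delta\|$, so that $\zeta t\le L$.

Given $Y=y$, the two laws of $W$ are Laplace with scale $\nu$. Their centers differ by

$$U(y)=\langle\nabla F(g)-\nabla F(g'),y-g\rangle+\big[F(g)-F(g')-\langle\nabla F(g'),\delta\rangle\big].$$

By Fact 1, their conditional divergence is at most $\zeta U(y)^2/(2\nu^2)$.

Let $\zeta>1$, and let $\gamma_g$ denote the density of $\mathcal N(g,I)$. Completing the square gives

$$\gamma_g^\zeta\gamma_{g'}^{1-\zeta}=e^{\zeta(\zeta-1)t^2/2}\,\gamma_{g+(\zeta-1)\delta}.$$

With $a=\zeta(\zeta-1)/(2\nu^2)$, it follows that

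$$D_\zeta(P_g\|P_{g'})\le\frac{\zeta t^2}2+\frac1{\zeta-1}\log\mathbb Ee^{aU(y)^2},\qquad y\sim\mathcal N(g+(\zeta-1)\delta,I).\tag{10}$$

Under this law, $U\sim\mathcal N(M,s^2)$, where smoothness gives

$$s\le Ht,\qquad|M|\le H(\zeta-1)t^2+Ht^2/2\le HLt.$$

In particular, $2as^2\le H^2L^2/\nu^2<1$. Using $-\log(1-x)\le x/(1-x)$,

$$\log\mathbb Ee^{aU^2}=-\frac12\log(1-2as^2)+\frac{aM^2}{1-2as^2}\le\frac{aH^2t^2(1+L^2)}{1-H^2L^2/\nu^2}.$$

Substituting into (10) proves (b) for $\zeta>1$. For $\zeta=1$, the KL chain rule gives the bound $t^2/2+(s^2+M^2)/(2\nu^2)$, which also suffices. ∎

### A.4 Proof of Theorem 1

**Upper bound.** For the tangent release, choose

$$\nu=H\min\Big\{\frac5{2\kappa},\ L\sqrt{\frac3\kappa}\Big\},\qquad\text{so that}\qquad2\nu^2\le\frac{25}2H^2V.\tag{11}$$

If the first term is the minimum, Theorem 2(a) and Fact 2 give the Rényi factor $(1+2\kappa/5)^2\le1+\kappa$. If the second is the minimum, Theorem 2(b) and $L\ge1$ give overhead at most $2\kappa/(3-\kappa)\le\kappa$. In either case, on neighbors and for $\zeta\le\omega$, block $b$ contributes at most

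$$(1+\kappa)\zeta\|g_b-g_b'\|^2/2.$$

The releases (1) and (2) obey the same block-wise bound. Each block may therefore use any of the three methods, and summing over blocks verifies Assumption 1. Assumption 2 holds because $Y=g+Z$.

For $\|g_b\|\le\rho$, all three estimators are unbiased. Their variances are at most $4\rho^2+2m$, $4\rho^2/\kappa$ and, taking $H=2$ in (11), $4\rho^2+50V$. Averaging the best one over $n$ steps gives risk at most $(4\rho^2+50m_*)/n$. The constant estimate $\rho^2/2$ has risk at most $\rho^4/4$.

**Lower bound, Step 1: changing the norm radially.** Let $j=\lfloor\sigma\rfloor\le\omega$ and $t=j/\sigma\in(1/2,1]$. Fix a unit vector $e$.

Choose a batch with sum $(\rho-t)e$, using $\lceil\sigma\rho\rceil-j$ records. Add $j$ copies of $e/\sigma$ to obtain a batch with sum $\rho e$. The squared norms differ by $t(2\rho-t)\ge\rho/2$. Lemma 1 bounds the squared Hellinger distance of the outputs by $1$. Lemma 3 with $h=1$ gives

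$$\mathcal R\ge\frac{\rho^2}{4096\,n}.\tag{12}$$

If $m<16$, then $m_*\le16\rho^2$, and (12) proves the lower bound. Assume from now on that $m\ge16$.

**Step 2: choosing an orthogonal increment.** Put $\ell=\min\{\rho,L,\kappa^{-1/2}\}\ge1$, so that $m_*=\min\{m,\ell^2/\kappa\}$. Now define

$$t_0=\min\{\ell,m^{1/4}/2\}\ge1,\qquad j=\lfloor\sigma t_0\rfloor,\qquad t=j/\sigma.$$

Then $1\le j\le\omega$ and $t_0/2<t\le t_0$. Since $1+t^2\le5t^2$, the bound in Lemma 2 is at most

$$\chi:=\frac{\kappa t^2}2+\frac{3t^4}m\le\frac12+\frac3{16}<1.$$

We claim that

$$\frac\chi{t^4}\le\frac{2\kappa}{t_0^2}+\frac3m\le\frac{35}{m_*}.\tag{13}$$

If $t_0=\ell$, the term $2\kappa/t_0^2$ is at most $2/m_*$. Otherwise $\kappa\le t_0^{-2}$ gives $2\kappa/t_0^2\le2/t_0^4=32/m$. This proves (13).

**Step 3: repeating the increment.** Let

$$J=\big\lfloor\min\{\rho^2/t^2,\chi^{-1/2}\}\big\rfloor\ge1.$$

Start from the empty batch and apply the random increment of Lemma 2 a total of $J$ times. At each stage, choose the basis by a fixed rule from the current sum. This construction does not depend on the mechanism. After $i$ increments, the squared norm is exactly $it^2\le\rho^2$.

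Fix a mechanism satisfying Assumptions 1 and 2, and let $Q_i$ be its mixture output law after $i$ increments. Joint convexity and Lemma 2 give $\mathrm{KL}(Q_{i+1}\|Q_i)\le\chi$. The Hellinger triangle inequality yields

$$\mathsf H^2(Q_J,Q_0)\le J^2\chi\le1.$$

Apply Lemma 3 with $\Delta=Jt^2$ and $h=J^2\chi$. Since $J^2t^4\ge\frac14\min\{\rho^4,t^4/\chi\}$, equation (13) gives

$$\mathcal R\ge\frac1{1024}\min\Big\{J^2t^4,\frac{t^4}{n\chi}\Big\}\ge\frac1{35\cdot4096}\min\Big\{\rho^4,\frac{m_*}n\Big\}.\tag{14}$$

Combining (12) and (14),

$$\min\Big\{\rho^4,\frac{\rho^2+m_*}n\Big\}\le\frac{\rho^2}n+\min\Big\{\rho^4,\frac{m_*}n\Big\}\le36\cdot4096\,\mathcal R\le2^{18}\mathcal R.$$

**Batch sizes.** Step 1 uses at most $\lceil\sigma\rho\rceil\le2\sigma\rho^2$ records. Step 3 uses at most $Jj\le\sigma\rho^2/t\le2\sigma\rho^2$ records.

If $n\ge m_*$, take $J=1$ in Step 3 instead. This uses $j\le\sigma\rho$ records. Since $t^4\ge1/16\ge m_*/(35n)$, the bound (14) still holds. ∎

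### A.5 Proof of Theorem 3

**Part (a).** Apply Lemma 4 to each $F_b$ with $r^2=2\sqrt V$. Use the tangent release for the smoothed functions, with $H=1/r$ and $\nu$ given by (11). Assumptions 1 and 2 hold as in Appendix A.4.

The squared bias is at most $4r^2$, and the variance is at most $1+25V/(2r^2)$. Since $V\ge1$, their sum is at most

$$8\sqrt V+1+\tfrac{25}4\sqrt V\le16\sqrt V.$$

**Part (b).** Take $n=1$ and $\rho=V^{1/4}\ge1$. Because $\sqrt V\le1/\kappa$, we have $\rho^2/\kappa\ge V$. Together with $m\ge V$, this gives $m_*=V$. Theorem 1 then gives $\mathcal R\ge2^{-18}V$.

Suppose an estimator of $\|g_b\|$ has worst-case mean squared error $E$. Clip it to $[0,\rho]$ and square it. On batches with $\|g_b\|\le\rho$, the result estimates $\|g_b\|^2$ with mean squared error at most $4\rho^2E$. Therefore

$$E\ge\frac{2^{-18}V}{4\sqrt V}=2^{-20}\sqrt V.\qquad∎$$
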